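\documentclass[aps,prx,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\D}{\mathsf{D}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\X}{\mathrm{X}}
\newcommand{\Y}{\mathrm{Y}}
\newcommand{\Z}{\mathrm{Z}}
\newcommand{\Hd}{\mathrm{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\asym}{asym}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Least dissipation for reproducing overdamped Langevin trajectories\\ and imitation of housekeeping demons by conservative driving}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The excess entropy production is the least dissipation needed to reproduce the one-time distributions of a Langevin system. We determine the least dissipation needed to reproduce its trajectories. The target is a smooth bipartite overdamped system in $\mathbb{R}^d$ with density $p$ and constant diffusion matrix $\D$. It is approximated, in the sense of weak convergence of path laws, by overdamped devices with bare diffusion matrix $\D_0$. The devices may have hidden coordinates and arbitrarily stiff, rapidly varying forces. We find exactly which pairs of partial entropy productions are attainable. A device must pay for the probability current of the target, except for a part of the form $\nabla\cdot(p\K)$, where $\K$ is antisymmetric and $(\D+\K)^\top\D_0^{-1}(\D+\K)\preceq\D$. Conservative forces approach every attainable pair. For $\D_0=\Lambda\D$, the least dissipation multiplied by $\Lambda$ decreases from the total entropy production at $\Lambda=1$ to the excess entropy production as $\Lambda\to\infty$. The partial and local excess entropy productions arise in the same limit. For Gaussian targets the housekeeping cost disappears at finite $\Lambda$, so the trajectories of a linear autonomous demon can be reproduced with vanishing dissipation. Finally, on a torus, every smooth steady-state housekeeping demon is a limit of cyclic excess demons with the same diffusion matrix, no hidden coordinates, and the same limiting heat flows.
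\end{abstract}

\maketitle

\section{Introduction}

A steady system whose trajectories look different when played backward must dissipate, and the asymmetry bounds the dissipation from below~\cite{kawai,roldan}. Information thermodynamics refines this accounting for a system made of two parts~\cite{allahverdyan,horowitz}. Each part has its own nonnegative entropy production, and information flow lets one part act as Maxwell's demon for the other. Such a demon may be kept running by a constant nonconservative force, or it may be operated through a time-dependent potential.

Maekawa \textit{et al.}~\cite{maekawa} and Ito \textit{et al.}~\cite{ito} recently separated these two mechanisms. Starting from the geometric decomposition of entropy production~\cite{maes,nakazato,dechant}, they split information flow into excess and housekeeping parts and defined excess and housekeeping demons. The excess quantities solve optimal transport problems~\cite{aurell,nakazato,ito}. The excess entropy production is the least dissipation compatible with the one-time distributions. The local excess entropy production of a subsystem is the least partial entropy production compatible with its marginal distributions. Trade-offs between two subsystems with prescribed initial and final distributions were studied in Ref.~\cite{kamijima}.

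The optimal dynamics in these problems discards circulating currents. It therefore changes the correlation functions of the system and removes any housekeeping demon. Two questions remain. How much must each subsystem dissipate if the \emph{whole trajectory statistics} is to be reproduced? Can a time-dependent potential reproduce a housekeeping demon at all?

The closest earlier results concern time averages. Raz, Suba\c{s}\i\ and Jarzynski~\cite{raz} showed that a periodically driven jump process with detailed balance can match the mean occupations, currents and entropy production of a steady state. For diffusion on a ring, Busiello, Jarzynski and Raz~\cite{busiello} showed that a periodic potential matching the mean density and current dissipates at least as much as the steady state. They approached this bound with a narrow moving packet, whose trajectories are nearly deterministic and do not resemble those of the steady state. Barato and Seifert~\cite{barato} showed that periodic driving can give a precise current at vanishing cost. To our knowledge, the least dissipation compatible with a prescribed diffusion law on path space has not been determined.

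We answer both questions for devices with unrestricted smooth forces, where reproduction means weak convergence of path laws. Theorem~\ref{thm:main} gives the exact region of attainable partial entropy productions when hidden coordinates are allowed. The answer depends on how much faster the device could diffuse than the target does. This unused mobility generates a sharply limited amount of circulation at no cost. As the unused mobility grows, the excess, partial excess and local excess entropy productions of Ref.~\cite{ito} become the costs of reproducing trajectories. Theorem~\ref{thm:demon} needs neither hidden coordinates nor unused mobility. It shows that, on a torus, excess demons approximate any smooth steady housekeeping demon together with its heat and information flows.

Several ingredients are known. The lower bound starts from the forward--backward decomposition of Lyons and Zheng~\cite{lyonszheng}. That currents can be lost in a weak limit is the area anomaly of homogenization theory~\cite{lejay,friz}. Antisymmetric matrices are a standard way to represent circulation~\cite{kwon} and odd diffusivity~\cite{hargus}, and our constraint on them has the form of the Murat--Tartar bound for nonsymmetric conductivities~\cite{murat}. That a vector field is a gradient outside a small set is due to Alberti~\cite{alberti}; we use an elementary approximate version.

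This paper is organized as follows. Section~\ref{sec:review} sets up the problem and recalls two standard tools. Section~\ref{sec:main} contains the main results. Section~\ref{sec:examples} treats Gaussian targets, and Sec.~\ref{sec:discussion} discusses the limitations. The constructions are carried out in the appendices.

\section{Review on stochastic thermodynamics}
\label{sec:review}

\subsection{Setup}

We set $k_{\rm B}=T=1$ and fix a duration $\tau$. The symbol $\iint$ denotes integration over time and state space. For a matrix $\mathsf M$ we write $|a|_{\mathsf M}^2=a^\top\mathsf Ma$ and $(\nabla\cdot\mathsf M)_i=\sum_k\partial_k\mathsf M_{ik}$. Its symmetric and antisymmetric parts are $\sym\mathsf M$ and $\asym\mathsf M$.

The \emph{target} is the bipartite Langevin system
\begin{equation}
dz_t=b_t(z_t)\,dt+\sqrt{2\D}\,dW_t,\qquad z=(x,y)\in\mathbb R^d,\qquad \D=\D^\X\oplus\D^\Y .
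\end{equation}
Both subsystems have at least one coordinate, and $\D$ is constant and positive definite. We assume that $b$ is smooth and uniformly Lipschitz in $z$, that the density $p_t(z)$ is smooth and positive on $[0,\tau]\times\mathbb R^d$, and that
\begin{equation}
\iint p\,(|b|^2+|\nabla\ln p|^2)<\infty .
\end{equation}
The velocity field is $\nu=b-\D\nabla\ln p$, and the current is $j=p\nu$. The generator is
\begin{equation}
Lf=\nu\cdot\nabla f+p^{-1}\nabla\cdot(p\D\nabla f).
\label{generator}
\end{equation}

\subsection{Information flow and geometric decomposition}

All thermodynamic quantities are integrated over $[0,\tau]$. The partial entropy production and information flow of X are
\begin{equation}
\Sigma^\X=\iint p\,|\nu^\X|^2_{(\D^\X)^{-1}},\qquad
I^\X=\iint p\,\nu^\X\cdot\nabla_x\ln\frac{p}{p^\X}=\Delta H^\X+\iint\nu^\X\cdot\nabla_xp ,
\label{infoflow}
\end{equation}
where $H^\X$ is the entropy of the marginal $p^\X$. The definitions for Y are the same, and $\Sigma=\Sigma^\X+\Sigma^\Y$. The sum $I^\X+I^\Y$ is the change of mutual information. The apparent entropy change $\sigma^\X=\Sigma^\X+I^\X$ equals $\Delta H^\X$ plus the heat released by X. When $\sigma^\X<0$, the subsystem Y acts as a demon.

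In the norm $\iint p\,|\cdot|^2_{\D^{-1}}$, let $\nu^{\rm ex}$ be the orthogonal projection of $\nu$ onto the square-integrable fields $\D\nabla\phi_t(z)$, and let $\nu^{\rm hk}=\nu-\nu^{\rm ex}$. Replacing $\nu$ by these fields gives the excess and housekeeping quantities $\Sigma^{\rm ex}$, $\Sigma^{\rm ex;X}$, $I^{\rm ex;X}$, $\Sigma^{\rm hk}$, and so on. The local excess entropy production $\Sigma^{\rm localex;X}$ is the squared norm of the projection of $\nu^\X$ onto the fields $\D^\X\nabla_x\phi_t(x)$. A demon in a steady state is purely a housekeeping demon, and a demon driven by a potential is purely an excess demon~\cite{ito}.

\subsection{Devices}

A \emph{device} is a Langevin system $\xi_t=(z_t,\eta_t)$ on a flat torus, that is, in a periodic box with arbitrary side lengths. It has $d$ observed coordinates $z=(x,y)$ and any finite number of hidden coordinates $\eta$. Its diffusion matrix is constant and positive definite,
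\begin{equation}
\hat\D=\D_0\oplus\D^\Hd,\qquad \D_0=\D_0^\X\oplus\D_0^\Y .
\end{equation}
The \emph{bare diffusion matrix} $\D_0$ is prescribed, while $\D^\Hd$ is free. By rescaling $\eta$, a large scalar $\D^\Hd$ is equivalent to a small hidden box.

The drift is smooth in space and piecewise smooth in time, and the initial density is smooth and positive. Equivalently, a device is a pair $(P,v)$ of a positive density and a velocity field with $\partial_tP+\nabla\cdot(Pv)=0$. Its drift is $v+\hat\D\nabla\ln P$, and its generator $\mathcal L$ has the form of Eq.~\eqref{generator}. It is \emph{conservative} if the drift is $-\hat\D\nabla U_t$ for a function $U_t$ on the torus.

We denote the partial entropy productions of a device by $\cS^\X$, $\cS^\Y$ and $\cS^\Hd$, to distinguish them from those of the target. The observed path is lifted to $\mathbb R^d$, starting in the box centered at the origin. A sequence of devices \emph{reproduces} the target if the laws of these paths converge weakly in $C([0,\tau];\mathbb R^d)$ to the law of the target. Because $p_0>0$, the observed sides of the boxes must then tend to infinity.

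\subsection{Two standard tools}
\label{sec:tools}

The time reversal of a device is a Langevin system with drift $-v+\hat\D\nabla\ln P$~\cite{haussmann}. Averaging the forward and backward equations gives the decomposition~\cite{lyonszheng}
\begin{equation}
z_t-z_0=V_t+\tfrac12(M_t+\tilde M_t),\qquad V_t=\int_0^tv^\Z_s(\xi_s)\,ds ,
\label{LZ}
\end{equation}
where $v^\Z=(v^\X,v^\Y)$. Each of $M$ and $\tilde M$ is a Brownian motion with covariance $2\D_0$. On an interval $[t,t']$, the increment of $M$ is independent of $\xi_t$, and the increment of $\tilde M$ is independent of $\xi_{t'}$. Also $\E\int|\dot V^\X|^2_{(\D_0^\X)^{-1}}dt=\cS^\X$, and likewise for Y. Hence bounded entropy production and tight initial laws imply tight path laws, however large the forces are. The same holds for the full path $\xi$.

To identify limits we use uniqueness for the martingale problem~\cite{stroock}. Let $\Psi$ be a continuous functional of the path up to time $t_1$, with $|\Psi|\le1$, and let $f$ be smooth with compact support. For a generator $\mathcal L$ with constant diffusion and Lipschitz drift, put
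\begin{equation}
\mathcal R=\E\Big[\Psi\Big(f(\xi_{t_2})-f(\xi_{t_1})-\int_{t_1}^{t_2}\mathcal Lf(\xi_t)\,dt\Big)\Big].
\label{defect}
\end{equation}
A tight sequence with convergent initial laws converges to the diffusion generated by $\mathcal L$ if $\mathcal R\to0$ for all $\Psi$, $f$ and $t_1<t_2$.

For a device $(P,v)$ and $t\ge t_1$, let $h_t(\xi)=\E[\Psi\,|\,\xi_t=\xi]$. The product $Ph$ solves the Fokker--Planck equation, so
\begin{equation}
\partial_t(Ph)=-\nabla\cdot(Phv-P\hat\D\nabla h),\qquad |h|\le1,\qquad \int_{t_1}^\tau\!dt\int P|\nabla h|^2_{\hat\D}\le\tfrac12 .
\label{henergy}
\end{equation}
The last bound follows by differentiating $\int Ph^2$. For any smooth $F_t$,
\begin{equation}
\frac{d}{dt}\E[\Psi F_t(\xi_t)]=\int Ph\,(\partial_tF+v\cdot\nabla F)-\int P\,\nabla h\cdot\hat\D\nabla F .
\label{weakform}
\end{equation}

\section{Main results}
\label{sec:main}

\subsection{Attainable partial entropy productions}

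We call a measurable field $\K_t(z)$ of antisymmetric $d\times d$ matrices \emph{admissible} if, almost everywhere,
\begin{equation}
(\D+\K)^\top\D_0^{-1}(\D+\K)\preceq\D,\qquad\text{equivalently}\qquad \sym[(\D+\K)^{-1}]\succeq\D_0^{-1}.
\label{admissible}
\end{equation}
The second form says that the effective friction is at least the bare friction. The matrices satisfying Eq.~\eqref{admissible} form a compact convex set that is invariant under $\K\to-\K$. It is therefore nonempty exactly when $\D\preceq\D_0$. Define
\begin{equation}
j_\K=j+\nabla\cdot(p\K),\qquad \cS^\X[\K]=\iint\frac{1}{p}\,|j_\K^\X|^2_{(\D_0^\X)^{-1}},
\end{equation}
and define $\cS^\Y[\K]$ in the same way. The derivative is taken in the sense of distributions, and the cost is infinite if the corresponding component of $j_\K$ is not a function.

A pair $(s^\X,s^\Y)$ of finite numbers is \emph{attainable} if some sequence of devices reproduces the target with $\limsup\cS^\X\le s^\X$ and $\limsup\cS^\Y\le s^\Y$.

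\begin{theorem}
\label{thm:main}
For the targets and devices of Sec.~\ref{sec:review}, a pair $(s^\X,s^\Y)$ is attainable if and only if there is an admissible $\K$ with
\begin{equation}
\cS^\X[\K]\le s^\X,\qquad \cS^\Y[\K]\le s^\Y .
\end{equation}
In that case the devices can be chosen conservative, with $2d$ hidden coordinates and $\cS^\Hd\to0$. If the target is stationary, they can also be chosen to return to their initial densities at time $\tau$.
\end{theorem}

For $\D\preceq\D_0$, the least limiting value of the total entropy production, hidden coordinates included, is therefore
\begin{equation}
\cS_{\min}=\min_{\K\ {\rm admissible}}\iint\frac1p\,|j+\nabla\cdot(p\K)|^2_{\D_0^{-1}} .
\label{Smin}
\end{equation}
That a minimizing $\K$ exists is shown in Sec.~\ref{sec:tur}.

A subsystem that diffuses at its bare rate gains nothing. Indeed, if $\D_0^\X=\D^\X$ and $a$ is a vector in the X block, then $|(\D+\K)a|^2_{\D_0^{-1}}=|a|^2_\D+|\K a|^2_{\D_0^{-1}}$. Equation~\eqref{admissible} forces $\K a=0$, and so $\cS^\X[\K]=\Sigma^\X$.

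\subsection{Proof of the lower bound}

Take devices that reproduce the target within the bounds $s^\X,s^\Y$. The quadruples $(z,V,M,\tilde M)$ in Eq.~\eqref{LZ} are tight, so we may pass to a limit in law. In the limit, $z$ is the target and Eq.~\eqref{LZ} still holds. The lifted paths stay in the centered boxes with probability tending to one. Hence the limiting increments of $M$ and $\tilde M$ on $[t,t']$ are independent of $z_t$ and $z_{t'}$, respectively.

Put $\bar\jmath_t(z)=p_t(z)\,\E[\dot V_t\,|\,z_t=z]$. Jensen's inequality and lower semicontinuity of the action give
\begin{equation}
\iint\frac1p\,|\bar\jmath^{\,\X}|^2_{(\D_0^\X)^{-1}}\le\E\int_0^\tau|\dot V^\X|^2_{(\D_0^\X)^{-1}}dt\le s^\X ,
\end{equation}
and likewise for Y. It remains to show that $\bar\jmath=j_\K$ for an admissible $\K$.

Take uniform partitions $(t_n)$ of $[0,\tau]$ with mesh tending to zero, and write $\Delta$ for an increment over $[t_n,t_{n+1}]$. With $\zeta_n=(\Delta M,\Delta\tilde M)\in\mathbb R^{2d}$, consider the positive semidefinite matrix measures
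\begin{equation}
\tfrac12\sum_n\E\big[\zeta_n\zeta_n^\top\,\delta_{(t_n,z_{t_n})}\big].
\end{equation}
Their masses are bounded, so a subsequence converges vaguely. By independence, the first diagonal block tends to $\D_0\,p\,dz\,dt$. So does the second, because moving the evaluation point from $t_n$ to $t_{n+1}$ causes a vanishing error by the Cauchy--Schwarz inequality. Positivity then implies that the limit is
\begin{equation}
\begin{pmatrix}\D_0&\mathsf C\\ \mathsf C^\top&\D_0\end{pmatrix}p\,dz\,dt,\qquad \mathsf C^\top\D_0^{-1}\mathsf C\preceq\D_0 ,
\label{Cbound}
\end{equation}
for a measurable matrix field $\mathsf C$.

The target has quadratic variation $2\D\,dt$, and $\sum_n\E|\Delta V|^2\to0$. Equation~\eqref{LZ} therefore gives $\D=\frac12(\D_0+\sym\mathsf C)$. Set $\K=\frac12\asym\mathsf C$, so that $\mathsf C=2(\D+\K)-\D_0$. The inequality in Eq.~\eqref{Cbound} is then exactly Eq.~\eqref{admissible}.

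Now let $a_t(z)$ be a smooth vector field with compact support, and let $\bar a$ be the average of its values at $(t_n,z_{t_n})$ and $(t_{n+1},z_{t_{n+1}})$. Independence gives $\E[\bar a\cdot\Delta M]=\frac12\E[\Delta a\cdot\Delta M]$ and $\E[\bar a\cdot\Delta\tilde M]=-\frac12\E[\Delta a\cdot\Delta\tilde M]$. Thus
\begin{equation}
\sum_n\E[\bar a\cdot\Delta z]=\sum_n\E[\bar a\cdot\Delta V]+\tfrac14\sum_n\E[\Delta a\cdot(\Delta M-\Delta\tilde M)] .
\end{equation}
The left side tends to the mean Stratonovich integral of the target, which is $\iint j\cdot a$. The first sum on the right tends to $\iint\bar\jmath\cdot a$. In the last sum, Taylor's formula gives $\Delta a_i=\frac12\sum_k\partial_ka_i\,(\Delta M_k+\Delta\tilde M_k)$, up to remainders whose mean squares have a vanishing sum. By Eq.~\eqref{Cbound},
\begin{equation}
\iint j\cdot a=\iint\bar\jmath\cdot a+\iint p\sum_{i,k}\K_{ik}\,\partial_ka_i .
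\end{equation}
This says that $\bar\jmath=j+\nabla\cdot(p\K)$, which proves the ``only if'' part. \qed

\subsection{Construction of optimal devices}

The converse rests on three constructions, which are proved in Appendixes~\ref{app:trap} and~\ref{app:walls}. In the first, the particle sits in a narrow trap whose center is a hidden coordinate. The center precesses around the particle, and this deflects the motion without adding to the particle's velocity field.

\begin{proposition}[Precessing trap]
\label{prop:trap}
On a $d$-dimensional torus, let the density $q>0$, the vector field $u$ and the invertible matrix field $\B$ be smooth, with $\partial_tq+\nabla\cdot(qu)=0$ and $\sym(\B^{-1})\succ\D_0^{-1}$. Consider the diffusion with initial density $q_0$ and generator
\begin{equation}
L'f=u\cdot\nabla f+q^{-1}\nabla\cdot(q\B\nabla f).
\label{Lprime}
\end{equation}
It is the limit in law of the observed paths of devices with $2d$ hidden coordinates and $\cS^\X=\iint q|u^\X|^2_{(\D_0^\X)^{-1}}$, and likewise for Y. If $q$ does not depend on time, neither do the densities of the devices.
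\end{proposition}

The hidden coordinates of these devices may dissipate heavily, and the forces are nonconservative. Both defects are removed by thin walls that are raised, carried along with the flow, and lowered again.

\begin{proposition}[Hidden coordinates are free]
\label{prop:hidden}
Every device is the limit in law of devices on the same torus, with the same $\D_0$ and the same initial and final densities, for which $\cS^\X$ and $\cS^\Y$ converge to their original values and $\cS^\Hd\to0$.
\end{proposition}

\begin{proposition}[Potentials suffice]
\label{prop:potential}
Every device $(P,v)$, in any dimension, is the limit in law of conservative devices $(P',v')$ on the same torus, with the same $\hat\D$ and the same initial and final densities, such that
\begin{equation}
\iint|P'-P|\to0,\qquad \iint P'|v'-v|^2\to0 .
\end{equation}
In particular, the currents converge in $L^1$ and all partial entropy productions converge.
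\end{proposition}

We now finish the proof of Theorem~\ref{thm:main}. Let $\K$ be admissible with finite costs. Extend the fields in time by reflection at $0$ and $\tau$, taking $p$ even and $j,\K$ odd. Let $[\,\cdot\,]_n$ denote summation over the translates by $n\mathbb Z^d$, followed by convolution with a nonnegative even space-time mollifier of width $1/n$. On the torus of side $n$, set
\begin{equation}
q_n=[p]_n,\quad u_n=\frac{[j_\K]_n}{q_n},\quad \nu_n=\frac{[j]_n}{q_n},\quad \K_n=\frac{[p\K]_n}{q_n},\quad \B_n=\Big(1-\frac1n\Big)(\D+\K_n).
\end{equation}
The pair $(q_n,u_n)$ satisfies the continuity equation, because $\nabla\cdot j_\K=\nabla\cdot j$. Each value of $\K_n$ is an average of admissible matrices, so it is admissible and $\sym(\B_n^{-1})\succ\D_0^{-1}$. By Jensen's inequality,
\begin{equation}
\iint q_n|u_n^\X|^2_{(\D_0^\X)^{-1}}\le\cS^\X[\K].
\end{equation}
The same holds for Y, and $\iint q_n|\nu_n|^2$ is bounded.

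Since $q_nu_n=q_n\nu_n+\nabla\cdot(q_n\K_n)$, the generator in Eq.~\eqref{Lprime} becomes
\begin{equation}
L_nf=\frac1n\,u_n\cdot\nabla f+\Big(1-\frac1n\Big)\big[\nu_n\cdot\nabla f+q_n^{-1}\nabla\cdot(q_n\D\nabla f)\big].
\end{equation}
These diffusions have densities $q_n$, initial laws converging to $p_0$, and velocity fields bounded in $L^2(q_n)$. They are tight by Eq.~\eqref{LZ}. The fields $q_n$, $\nabla q_n$ and $q_n\nu_n$ converge locally in $L^1$ to $p$, $\nabla p$ and $j$. Hence $\iint q_n|L_nf-Lf|\to0$ for every smooth $f$ with compact support. By Sec.~\ref{sec:tools}, the diffusions generated by $L_n$ converge to the target.

Apply Propositions~\ref{prop:trap}, \ref{prop:hidden} and~\ref{prop:potential} to each of them, in this order, and choose a diagonal sequence. This gives the required conservative devices. If the target is stationary, $q_n$ does not depend on time, so the initial and final densities of each device agree. \qed

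\subsection{Operational meaning of the excess quantities}

Suppose that the device is uniformly more mobile than the target, $\D_0=\Lambda\D$ with $\Lambda\ge1$. Equation~\eqref{admissible} becomes a bound on an operator norm,
\begin{equation}
\|\D^{-1/2}\K\D^{-1/2}\|\le\sqrt{\Lambda-1}.
\label{ball}
\end{equation}
Such a device needs the entropy production $\Sigma^{\rm ex}/\Lambda$ merely to follow the one-time distributions of the target. Let $\cS^\X_{\min}$ be the infimum of $s^\X$ over attainable pairs.

\begin{corollary}
\label{cor:excess}
Let $\D_0=\Lambda\D$. Then $\Lambda\cS_{\min}$ is nonincreasing in $\Lambda$ and equals $\Sigma$ at $\Lambda=1$. If $\K_\Lambda$ is a minimizer in Eq.~\eqref{Smin}, then as $\Lambda\to\infty$,
\begin{equation}
\Lambda\cS_{\min}\to\Sigma^{\rm ex},\qquad \Lambda\cS^\X[\K_\Lambda]\to\Sigma^{\rm ex;X},\qquad \Lambda\cS^\X_{\min}\to\Sigma^{\rm localex;X}.
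\end{equation}
\end{corollary}

\begin{proof}
The admissible set grows with $\Lambda$ and contains only $\K=0$ at $\Lambda=1$. For $\K$ with finite costs, put $w=p^{-1}\nabla\cdot(p\K)$. Since $\nabla\cdot(pw)=0$, the field $w$ is orthogonal to $\D\nabla\phi$ for compactly supported $\phi$. Truncating $\phi$, cutting it off at large $|z|$ and mollifying extends this to all $\phi$ with $\nabla\phi\in L^2(p)$. Therefore
\begin{equation}
\Lambda(\cS^\X[\K]+\cS^\Y[\K])=\Sigma^{\rm ex}+\iint p\,|\nu^{\rm hk}+w|^2_{\D^{-1}} .
\label{pythagoras}
\end{equation}
Every smooth $\K$ with compact support is admissible for large $\Lambda$. If $\D g$ is orthogonal to all the corresponding $w$, then $g$ is curl-free and hence a gradient. These $w$ are thus dense in the orthogonal complement of the gradient fields, and the minimum of the last term in Eq.~\eqref{pythagoras} tends to zero. This proves the first limit. It also shows that $j_{\K_\Lambda}/p\to\nu^{\rm ex}$ in $L^2(p)$, which proves the second.

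For the third, $w^\X$ is orthogonal to all fields $\D^\X\nabla_x\phi(x)$. Conversely, if $\D^\X g^\X$ is orthogonal to all $w^\X$, then $(g^\X,0)$ is curl-free, so $g^\X=\nabla_x\phi(x)$. The infimum of the squared norm of $\nu^\X+w^\X$ therefore tends to $\Sigma^{\rm localex;X}$.
\end{proof}

\subsection{Thermodynamic uncertainty relation under hidden driving}
\label{sec:tur}

Equation~\eqref{Smin} has a dual form in terms of mean currents. For a smooth vector field $a_t(z)$ with compact support in $(0,\tau)\times\mathbb R^d$, define
\begin{equation}
J[a]=\iint j\cdot a,\qquad \Omega[a]=\iint p\,\big\|\D^{1/2}\asym(\nabla a)\,\D^{1/2}\big\|_{\rm tr},
\end{equation}
where $\|\cdot\|_{\rm tr}$ is the sum of singular values.

\begin{corollary}
For $\D_0=\Lambda\D$ with $\Lambda\ge1$,
\begin{equation}
\cS_{\min}=\sup_{a\ne0}\frac{\big(J[a]-\sqrt{\Lambda-1}\,\Omega[a]\big)_+^2}{\iint p\,|a|^2_{\D_0}} .
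\label{TUR}
\end{equation}
\end{corollary}

\begin{proof}
For any $\D_0$, Hilbert space duality gives
\begin{equation}
\cS^\X[\K]+\cS^\Y[\K]=\sup_a\Big\{2J[a]-2\iint p\sum_{i,k}\K_{ik}\partial_ka_i-\iint p\,|a|^2_{\D_0}\Big\}.
\end{equation}
The admissible fields form a convex, weak-$*$ compact set. The expression in braces is continuous and affine in $\K$ and concave in $a$. Hence the minimum over $\K$ is attained, and the minimax theorem allows it to be exchanged with the supremum. By Eq.~\eqref{ball} and the duality of the operator and trace norms, the middle term has minimum $-2\sqrt{\Lambda-1}\,\Omega[a]$. Optimizing the amplitude of $a$ gives Eq.~\eqref{TUR}.
\end{proof}

At $\Lambda=1$ this is the short-time uncertainty relation~\cite{otsubo}. For gradient fields $\Omega[a]=0$, and one recovers the uncertainty relation for the excess entropy production~\cite{dechant,ito}. By Theorem~\ref{thm:main}, no stronger bound follows from the limiting path law and $\D_0$ alone.

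\subsection{Excess demons imitate housekeeping demons}

Proposition~\ref{prop:potential} reproduces trajectories and partial entropy productions by potentials. To imitate a demon, one must also control the information flow, on which the heat flows depend.

\begin{theorem}
\label{thm:demon}
Take any bipartite device without hidden coordinates, and any real number $I$. There are conservative devices on the same torus, with the same diffusion matrix and the same initial and final densities, that have the following properties. Their path laws converge weakly to that of the given device, their currents converge to its current in $L^1$, and $\cS^\X$ and $\cS^\Y$ converge to its values. Each of them has $I^\X=I$.
\end{theorem}

\begin{proof}
Reparametrize $(P,v)$ linearly in time so that it ends at $\tau'<\tau$. As $\tau'\to\tau$, this changes the path law, current and costs by vanishing amounts. Approximate the reparametrized device using Proposition~\ref{prop:potential}, and let $I'$ be the information flow of the approximation.

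Appendix~\ref{app:cycle} constructs a conservative cycle, based at any smooth positive density, with any prescribed information flow, any prescribed duration and arbitrarily small entropy production. On $[\tau',\tau]$, append such a cycle with information flow $I-I'$. Its current is small in $L^1$ by the Cauchy--Schwarz inequality, and the displacement during it is small by Eq.~\eqref{LZ}.
\end{proof}

Apply the theorem to a steady state with $\sigma^\X<0$, and let $I$ be its own information flow. The approximating protocols can be repeated periodically. Their housekeeping entropy production and housekeeping information flow vanish identically. Nevertheless, their heat flows per period converge to those of the steady state. The housekeeping demon is thus a limit of cyclic excess demons.

Other choices of $I$ show that the information flow is not determined by the limiting path law, even together with both partial entropy productions.

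\section{Examples}
\label{sec:examples}

\subsection{Gaussian case}

Let the drift of the target be affine, and let $p_t$ be Gaussian with mean $m_t$ and covariance $\mathsf V_t\succ0$. The housekeeping velocity is $\nu^{\rm hk}=\K^{\rm hk}_t\mathsf V_t^{-1}(z-m_t)$ with an antisymmetric matrix $\K_t^{\rm hk}$, which is $\D\mathsf A^{\rm hk}_t\mathsf V_t$ in the notation of Ref.~\cite{ito}. Hence $j+\nabla\cdot(p\K^{\rm hk})=p\nu^{\rm ex}$. For $\D_0=\Lambda\D$, Eqs.~\eqref{ball} and~\eqref{pythagoras} give
\begin{equation}
\cS_{\min}=\frac{\Sigma^{\rm ex}}{\Lambda}\qquad\text{whenever}\qquad \Lambda\ge1+\max_t\|\D^{-1/2}\K_t^{\rm hk}\D^{-1/2}\|^2 .
\end{equation}
Above this finite threshold, trajectories cost no more than one-time distributions. A Gaussian steady state then costs nothing.

In two dimensions the problem can be solved for every $\Lambda$. Take $\D=\mathsf I$ and write $\K_t^{\rm hk}=\kappa_t\mathsf R$, where $\mathsf R$ is the rotation by $\pi/2$. Then
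\begin{equation}
\Lambda\cS_{\min}=\Sigma^{\rm ex}+\int_0^\tau\big(|\kappa_t|-\sqrt{\Lambda-1}\big)_+^2\,\tr\mathsf V_t^{-1}\,dt .
\label{gauss2}
\end{equation}
To see this, write an admissible field as $k_t(z)\mathsf R$ with $|k|\le\sqrt{\Lambda-1}$, and put $\psi=(k-\kappa)p$. The last term of Eq.~\eqref{pythagoras} is $\iint|\nabla\psi|^2/p$. We have $-\nabla^2\ln p=\int p|\nabla\ln p|^2=\tr\mathsf V^{-1}$. The Cauchy--Schwarz inequality and integration by parts give, at each time,
\begin{equation}
\int\frac{|\nabla\psi|^2}{p}\ge\frac{(\int\nabla\psi\cdot\nabla\ln p)^2}{\tr\mathsf V^{-1}}=\Big(\int\psi\Big)^2\tr\mathsf V^{-1}\ge\big(|\kappa|-\sqrt{\Lambda-1}\big)_+^2\tr\mathsf V^{-1}.
\end{equation}
Equality holds when $k$ is the admissible constant closest to $\kappa$.

\subsection{A numerical example}

The example of Ref.~\cite{ito} has $\D=\mathsf I$ and drift
\begin{equation}
b=\left[-k_+\begin{pmatrix}1&1\\1&1\end{pmatrix}-k_-\begin{pmatrix}1&-1\\-1&1\end{pmatrix}+r\mathsf R\right]z .
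\end{equation}
In the steady state, the matrix in brackets equals $(\kappa\mathsf R-\mathsf I)\mathsf V^{-1}$. Its trace and antisymmetric part give $\tr\mathsf V^{-1}=2(k_++k_-)$ and $\kappa=r/(k_++k_-)$.

The parameters $k_+=0.3$, $k_-=0.6$ and $r=0.1$ produce a steady housekeeping demon~\cite{ito}. They give $\kappa=1/9$ and $\Sigma/\tau=1/45$, so Eq.~\eqref{gauss2} reads
\begin{equation}
\cS_{\min}=\frac{\Sigma}{\Lambda}\big(1-9\sqrt{\Lambda-1}\big)_+^2 .
\end{equation}
The cost vanishes exactly when $\Lambda\ge82/81$. Thus a bare diffusion constant only $1.3\%$ above the observed one suffices to reproduce the trajectories of this demon with vanishing total dissipation.

\section{Discussion}
\label{sec:discussion}

We have determined the least partial entropy productions compatible with the path law of a Langevin system. The result gives the geometric decomposition a meaning at the level of trajectories. The excess current must always be paid for. The housekeeping current can be replaced, up to the sharp limit in Eq.~\eqref{admissible}, by a correlation between the forward and backward noises. Since this limit grows as $\sqrt{\Lambda-1}$, estimates of housekeeping dissipation near equilibrium are very sensitive to the bare diffusion constant whenever fast hidden driving cannot be excluded.

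There is no conflict with the bounds of Refs.~\cite{kawai,roldan}. The entropy production of a driven device compares its trajectories with those of the reversed protocol. Only for a steady device does this reduce automatically to the asymmetry of its own trajectories. Steady devices that reproduce a steady target must therefore dissipate at least $\Sigma$ in total, whatever their mobility. Section~\ref{sec:examples} shows that cyclic conservative devices can perform the same task at vanishing cost.

The results concern limits, and we have not obtained rates of convergence. The constructions use forces that become arbitrarily stiff and fast. Unbounded forces are necessary when $\D_0\ne\D$: if the mean square drift of the observed coordinates stays bounded, then $z-z_0-M$ has no quadratic variation in the limit, so $\D=\D_0$. Weak convergence describes observations at any fixed resolution, while an observer who resolves the walls can distinguish a given device from the target.

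Theorem~\ref{thm:main} uses $2d$ hidden coordinates. We have not determined the attainable region for $\D_0\ne\D$ when hidden coordinates are forbidden. The corresponding problems for bounded forces and for underdamped dynamics also remain open.

\appendix

\section{The precessing trap}
\label{app:trap}

We prove Proposition~\ref{prop:trap}. The matrix $\mathsf G=(\B^{-1}-\D_0^{-1})^{-1}$ has a positive definite symmetric part. Choose a constant $\gamma>0$ with $\sym\mathsf G\succ\gamma\mathsf I$ everywhere, and put
\begin{equation}
\mathsf Q=[\gamma(\sym\mathsf G-\gamma\mathsf I)]^{1/2},\qquad
\hat{\mathsf G}=\begin{pmatrix}\gamma\mathsf I+\asym\mathsf G&\mathsf Q\\-\mathsf Q&\gamma\mathsf I\end{pmatrix}.
\end{equation}
The hidden coordinates are $\eta=(c,\omega)$, each on a copy of the observed torus. From now on $q$, $u$ and all matrix fields are evaluated at $c$. Let $\rho$ be a smooth positive density on the torus whose mean square distance from the origin is $\ell^2$. Define
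\begin{align}
P&=q_t(c)\,\rho(z-c)\,\rho(\omega),\\
\mathcal LF&=u\cdot(\nabla_z+\nabla_c)F+P^{-1}\nabla_z\cdot(P\D_0\nabla_zF)+P^{-1}\nabla_\eta\cdot(P\hat{\mathsf G}\nabla_\eta F).
\end{align}
Since $\sym\hat{\mathsf G}=\gamma\mathsf I$, this generates a device with $\D^\Hd=\gamma\mathsf I$. The adjoints of the last two terms annihilate $P$, and $(\nabla_z+\nabla_c)\rho(z-c)=0$. Hence $P$ is the density of the device. Its observed velocity is $v^\Z=u(c)$, and $c$ has density $q$. This gives the stated values of $\cS^\X$ and $\cS^\Y$, and tightness of the observed paths as $\ell\to0$.

To identify the limit, let $f_t$ solve $(\partial_t+L')f=0$ for $t\le t_2$, with smooth final data, and put $g=\B\nabla f$. Fix a smooth map $e$ from the torus to $\mathbb R^d$ with $e(r)=r$ near the origin. Define
\begin{equation}
F=f(c)+e(z-c)\cdot\D_0^{-1}g+\gamma^{-1}e(\omega)\cdot\mathsf Q\mathsf G^{-1}g .
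\end{equation}
Up to errors $O(\ell)$ in $L^2(P)$, we have $F=f$ and $\nabla_cF=\nabla f-\D_0^{-1}g=\mathsf G^{-1}g$. To the same accuracy,
\begin{equation}
\D_0\nabla_zF=g,\qquad \hat{\mathsf G}\nabla_\eta F=(g,0),\qquad [\partial_t+u\cdot(\nabla_z+\nabla_c)]F=(\partial_t+u\cdot\nabla)f .
\end{equation}
For any smooth $\psi$, integration by parts gives
\begin{equation}
-\int P\,g\cdot(\nabla_z+\nabla_c)\psi=\int P\psi\,q^{-1}\nabla\cdot(qg).
\end{equation}
The leading terms in $\int P\psi(\partial_t+\mathcal L)F$ therefore add up to $\int P\psi(\partial_t+L')f=0$. With norms in $L^2(P)$,
\begin{equation}
\Big|\int P\psi\,(\partial_t+\mathcal L)F\Big|\le C\ell\,(\|\psi\|+\|\nabla\psi\|),
\end{equation}
where $C$ does not depend on $\rho$.

Now take $\psi_t=F_t-\E[f_{t_2}(c_{t_2})\,|\,\xi_t=\cdot\,]$. Then $(\partial_t+\mathcal L)\psi=(\partial_t+\mathcal L)F$, and
\begin{equation}
\frac12\frac{d}{dt}\|\psi\|^2=\int P\psi\,(\partial_t+\mathcal L)F+\int P|\nabla\psi|^2_{\hat\D}\ge-C'\ell^2-\|\psi\|^2 .
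\end{equation}
Since $\|\psi_{t_2}\|=O(\ell)$, Gronwall's inequality gives $\|\psi_t\|=O(\ell)$ for $t\le t_2$. Thus $\E[f_{t_2}(c_{t_2})|\xi_t]=f_t(c_t)+O(\ell)$ in $L^2$. By the Markov property, all finite-dimensional distributions of $c$ converge to those generated by $L'$. Finally, $z_t-c_t\to0$ in probability at each time, and the paths $z$ are tight. \qed

\section{Blinking walls}
\label{app:walls}

\subsection{Construction}

Let $(P,v)$ be a device with generator $\mathcal L$. Choose a set of coordinate directions. Let $\Gamma$ be the union of the hyperplanes that cut the torus into $1/\epsilon$ equal parts along each chosen direction. We call the $\delta$-neighborhood of $\Gamma$ the \emph{core}. Let $\beta$ be a smooth function of the chosen coordinates alone, with $0\le\beta\le1$, equal to $1$ on the core and to $0$ at distance more than $2\delta$ from $\Gamma$.

Divide $[0,\tau]$ into periods of length $s$. Within a period, let $\Phi_t$ be the flow of $v$ from the start of that period, so that $\Phi_t={\rm id}+O(s)$ in $C^2$. Put $\beta_t=\beta\circ\Phi_t^{-1}$. The number $\bar\beta=\int P\beta_t$ is constant within the period.

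Fix $\vartheta\in(0,1)$ and a smooth $s$-periodic function $\lambda_0$ with values in $[0,1]$. It equals $0$ in an \emph{open phase}, which fills the fraction $\vartheta$ of the time and contains the ends of the periods in its interior. It equals $1$ in a \emph{closed phase}. The \emph{ramps} between these phases have total length $s$ in $[0,\tau]$. Set
\begin{equation}
\lambda=(1-\delta^{3/2})\lambda_0,\qquad P'=P\,\frac{1-\lambda\beta_t}{1-\lambda\bar\beta}.
\end{equation}
The limit $\delta\to0$ is always taken first. In that limit $P'\le2P$ and $P'\to P$ in $L^1$. In the open phases, and in particular at $t=0$ and $t=\tau$, we have $P'=P$.

A direct calculation gives
\begin{equation}
\partial_tP'+\nabla\cdot(P'v)=\dot\lambda\,P\,\frac{\bar\beta-\beta_t}{(1-\lambda\bar\beta)^2}=:r .
\end{equation}
The trace inequality implies $\int\beta_t|\psi|\le C\delta\|\psi\|_{H^1}$. We also have $\int r=0$ and $P'\ge\delta^{3/2}P$. With the Poincar\'e inequality, these facts yield
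\begin{equation}
\Big|\int r\psi\Big|\le C\delta\|\nabla\psi\|_{L^2}\le C\delta^{1/4}\|\nabla\psi\|_{L^2(P')},
\end{equation}
where the constants may depend on $\epsilon$ and $s$. The elliptic equation $\nabla\cdot(P'\hat\D\nabla\chi)=-r$ therefore has a smooth solution, and $w=\hat\D\nabla\chi$ satisfies $\|w\|_{L^2(P')}=O(\delta^{1/4})$. The field $w$ vanishes outside the ramps, and $(P',v+w)$ satisfies the continuity equation.

In a closed phase, the image of the core under $\Phi_t$ has $P'$-mass $O(\delta^{5/2})$. Consequently,
\begin{equation}
\text{a field of size $O(1/\delta)$ supported there has $L^2(P')$ norm $O(\delta^{1/4})$.}
\label{core}
\end{equation}

Below, $h$ and $\mathcal R$ are the quantities of Sec.~\ref{sec:tools}. Expectations refer to the modified device, while $\mathcal L$ in Eq.~\eqref{defect} is the original generator. The modified devices have bounded entropy production, so their laws are tight.

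\subsection{Proof of Proposition~\ref{prop:hidden}}

Place walls in the hidden directions only. Use the pair $(P',v+w)$ with the hidden diffusion matrix $\D^\Hd/\vartheta$. As $\delta\to0$, the three partial entropy productions tend to $\cS^\X$, $\cS^\Y$ and $\vartheta\cS^\Hd$. We show that, for fixed $\vartheta$, the path law tends to the original one when $\delta\to0$, then $\epsilon\to0$, then $s\to0$. Letting $\vartheta\to0$ along a diagonal sequence will complete the proof.

Write $\mathcal L=v\cdot\nabla+\mathcal L^\Z+\mathcal L^\Hd$, where the last two terms are the observed and hidden parts of $P^{-1}\nabla\cdot(P\hat\D\nabla)$. In an open phase, the modified generator is exactly $v\cdot\nabla+\mathcal L^\Z+\mathcal L^\Hd/\vartheta$. The ramps contribute $O(\sqrt s)$ to $\mathcal R$, by Eqs.~\eqref{henergy} and~\eqref{weakform}.

For a closed phase, choose a smooth staircase map $\Theta$ of the torus. It leaves $z$ unchanged and, outside the core, sends $\eta$ to the center of its cell. It moves points by $O(\epsilon)$ and has gradient $O(1/\delta)$. Put
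\begin{equation}
F_t=f\circ\Phi_t\circ\Theta\circ\Phi_t^{-1}.
\end{equation}
Then $F=f+O(\epsilon)$ and $(\partial_t+v\cdot\nabla)F=v\cdot\nabla f+O(\epsilon)$. Outside the moved core, $\nabla F=(\nabla_zf,0)+O(s+\epsilon)$. Inside it, $\nabla F$ is negligible by Eq.~\eqref{core}. Equation~\eqref{weakform} becomes
\begin{equation}
\frac{d}{dt}\E[\Psi F_t]=\int P'h\,v\cdot\nabla f-\int P'\,\nabla h\cdot g,\qquad g=(\D_0\nabla_zf,0),
\end{equation}
up to errors whose time integral vanishes in the limit by Eq.~\eqref{henergy}.

Let $g'$ be the push-forward of the vector field $g$ by $\Phi_t$. It differs from $g$ by $O(s)$ in $C^1$, so it may replace $g$. Since $\beta$ does not depend on $z$, we have $g'\cdot\nabla\beta_t=0$. Integration by parts therefore produces no wall term:
\begin{equation}
-\int P'\,\nabla h\cdot g'=\int P'h\,P^{-1}\nabla\cdot(Pg')=\int P'h\,\mathcal L^\Z f+O(s).
\end{equation}
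Switching between $f$ and $F$ at the ends of all closed phases costs $O(\epsilon/s)$ in total.

Summing over the phases shows that $\mathcal R\to0$ if $\mathcal L$ is replaced by $v\cdot\nabla+\mathcal L^\Z+\vartheta^{-1}\mathbf 1_{\rm open}(t)\mathcal L^\Hd$. Tight paths are equicontinuous in probability, so the factor $\vartheta^{-1}\mathbf 1_{\rm open}$ may be replaced by its mean $1$ as $s\to0$. Hence $\mathcal R\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:potential}}

Now place walls in all directions and keep $\hat\D$. Let $\Pi$ be the orthogonal projection onto the fields $\hat\D\nabla\phi$ in the norm $\int P'|\cdot|^2_{\hat\D^{-1}}$, and put $v'=\Pi v+w$. The field $\Pi v$ is smooth by elliptic regularity, and $\nabla\cdot(P'\Pi v)=\nabla\cdot(P'v)$. Thus $(P',v')$ is a conservative device.

In a closed phase, choose on each moved cell an affine function $\phi$ such that $\hat\D\nabla\phi$ equals $v$ at one point of the cell. Cut these functions off inside the moved core. By Eq.~\eqref{core}, the resulting gradient field is within $O(\epsilon)$ of $v$ in $L^2(P')$ as $\delta\to0$. At all other times, $\|\Pi v-v\|_{L^2(P')}$ is bounded. Therefore
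\begin{equation}
\limsup_{\delta\to0}\iint P'|v'-v|^2\le C(\epsilon^2+\vartheta+s),
\label{velocityerror}
\end{equation}
where $C$ depends only on the original device.

It remains to show that the walls do not obstruct diffusion. Fix $\epsilon$ and $\vartheta$, and let $s\to0$ with $\delta\to0$ sufficiently fast. The walls then stay in a shrinking neighborhood of the fixed set $\Gamma$.

On compact sets away from $\Gamma$, the ratio $P'/P$ is eventually a function of time alone, tending uniformly to $1$. By Eq.~\eqref{henergy}, $P'h$ is bounded there in $L^2_tH^1$, and $\partial_t(P'h)$ is bounded in $L^2_tH^{-1}$. The Aubin--Lions lemma and the bound $|h|\le1$ give a subsequence with $h\to\bar h$ strongly in $L^2$ on the whole space-time domain.

In the open phases $P'=P$, so $\mathbf 1_{\rm open}h$ is bounded in $L^2_tH^1$ on the \emph{whole} torus. Its weak limit is $\vartheta\bar h$. Hence $\bar h\in L^2_tH^1$, with no jump across $\Gamma$. The flux $P'\nabla h$ is bounded in $L^2$. Its weak limit equals $P\nabla\bar h$ away from $\Gamma$, and thus almost everywhere. It follows that, on $[t_1,t_2]$,
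\begin{equation}
-\iint P'\,\nabla h\cdot\hat\D\nabla f\ \to\ -\iint P\,\nabla\bar h\cdot\hat\D\nabla f=\iint\bar h\,\nabla\cdot(P\hat\D\nabla f).
\end{equation}
Equation~\eqref{weakform} now gives $\mathcal R=\iint P'h\,(v'-v)\cdot\nabla f+o(1)$.

By Eq.~\eqref{velocityerror}, every limit law at fixed $\epsilon$ and $\vartheta$ satisfies $|\mathcal R|\le C_f\sqrt{\epsilon^2+\vartheta}$. These limit laws are tight, so they converge to the original law as $\epsilon,\vartheta\to0$. A diagonal sequence has all the stated properties. \qed

\section{Information pumped by a conservative cycle}
\label{app:cycle}

A smooth closed path of positive densities determines a conservative cycle, with velocity $v=\D_0\nabla\phi$. By Eq.~\eqref{infoflow}, its information flow is $\iint v^\X\cdot\nabla_xP$. This number does not depend on the speed at which the path is traversed, and it changes sign with the orientation.

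We first find a cycle with nonzero information flow. Let $\varphi$ and $\varphi'$ be the angle variables of one coordinate of X and one coordinate of Y. Put
\begin{equation}
\theta_1=\varphi,\qquad\theta_2=\varphi+\varphi',\qquad\theta_3=-2\varphi-\varphi',\qquad k_i=\nabla\theta_i .
\end{equation}
Products of wave vectors are taken with the matrix $\D_0$. Let $r_i=|k_i^\X|^2/|k_i|^2$, so that $r_1=1$ and $0<r_2,r_3<1$. Write $\langle\cdot\rangle$ for the average over the torus. Consider the relative density $q=1+u$, and define
\begin{equation}
u=\sum_ia_i(t)\cos\theta_i,\qquad \tilde u=\sum_ir_ia_i(t)\cos\theta_i .
\end{equation}
The definition of $r_i$ and the continuity equation $\dot u=-\nabla\cdot(q\D_0\nabla\phi)$ give
\begin{equation}
\langle v^\X\cdot\nabla_xq\rangle=\langle\D_0\nabla\phi\cdot\nabla\tilde u\rangle=\langle\dot u\,\tilde u\rangle-\langle u\,\D_0\nabla\phi\cdot\nabla\tilde u\rangle .
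\end{equation}
The first term on the right is a total time derivative. In the second, $\phi=\sum_i\dot a_i\cos\theta_i/|k_i|^2+O(|a||\dot a|)$. The average $\langle\cos\theta_l\sin\theta_i\sin\theta_m\rangle$ is $-1/4$ when the three indices are distinct, and zero otherwise. The second term, including its sign, is therefore
\begin{equation}
\tfrac14\big(c_1\dot a_1a_2a_3+c_2a_1\dot a_2a_3+c_3a_1a_2\dot a_3\big)+O(|a|^3|\dot a|),\qquad c_i=\sum_{m\ne i}r_m\frac{k_i\cdot k_m}{|k_i|^2}.
\end{equation}
Here $c_1=r_2-2r_3$ and $c_2=r_2-r_3(1+r_2)$, so $c_2-c_1=r_3(1-r_2)>0$.

Take a circle of radius $\varrho$ in the $(a_1,a_2)$ plane at $a_3=\varrho$, and join it to $a=0$ by a segment that is traversed in both directions. Its information flow is $I_0=\frac\pi4(c_2-c_1)\varrho^3+O(\varrho^4)$, which is nonzero for small $\varrho$. Fix such a $\varrho$ and unit duration.

Next we base this cycle at an arbitrary smooth positive density $P$. For a large integer $N$, put
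\begin{equation}
P^N_t(z)=n_t\,P(z)\,q_t(Nz).
\end{equation}
Since $P$ is smooth, the normalizing factor satisfies $n_t=1+O(N^{-2})$ and $\dot n_t=O(N^{-2})$. The trial gradient field $v^N=N^{-1}(\D_0\nabla\phi)(Nz)$ gives
\begin{equation}
\partial_tP^N+\nabla\cdot(P^Nv^N)=\dot n_tP\,q_t(Nz)+n_tN^{-1}\nabla P\cdot(q\D_0\nabla\phi)(Nz).
\end{equation}
The functions $q$ and $\phi$ are even, so $q\D_0\nabla\phi$ has mean zero. The right side is thus $O(N^{-2})$ in $H^{-1}$. Since $P^N$ is bounded above and below, the exact conservative velocity is $v^N+O(N^{-2})$ in $L^2$. Because $\nabla P^N=O(N)$, the information flow tends to $I_0$. The entropy production is $O(N^{-2})$.

Finally, multiplying the amplitudes $a_i$ by a factor in $[0,1]$ changes the information flow continuously down to zero and preserves the bound $O(N^{-2})$. Any prescribed information flow is therefore obtained by choosing this factor, the orientation, and a number of repetitions that does not depend on $N$. For any fixed total duration, the entropy production tends to zero as $N\to\infty$. \qed

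\begin{thebibliography}{99}
\bibitem{kawai} R. Kawai, J. M. R. Parrondo, and C. Van den Broeck, Phys. Rev. Lett. \textbf{98}, 080602 (2007).
\bibitem{roldan} \'E. Rold\'an and J. M. R. Parrondo, Phys. Rev. Lett. \textbf{105}, 150607 (2010).
\bibitem{allahverdyan} A. E. Allahverdyan, D. Janzing, and G. Mahler, J. Stat. Mech. (2009) P09011.
\bibitem{horowitz} J. M. Horowitz and M. Esposito, Phys. Rev. X \textbf{4}, 031015 (2014).
\bibitem{maekawa} Y. Maekawa, R. Nagayama, K. Yoshimura, and S. Ito, Phys. Rev. Res. \textbf{8}, 023292 (2026).
\bibitem{ito} S. Ito, Y. Maekawa, R. Nagayama, A. Dechant, and K. Yoshimura, Geometric decomposition of information flow for overdamped Langevin systems and optimal transport in subsystems, arXiv:2512.22890.
\bibitem{maes} C. Maes and K. Neto\v{c}n\'y, J. Stat. Phys. \textbf{154}, 188 (2014).
\bibitem{nakazato} M. Nakazato and S. Ito, Phys. Rev. Res. \textbf{3}, 043093 (2021).
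\bibitem{dechant} A. Dechant, S.-i. Sasa, and S. Ito, Phys. Rev. Res. \textbf{4}, L012034 (2022).
\bibitem{aurell} E. Aurell, K. Gawedzki, C. Mej\'ia-Monasterio, R. Mohayaee, and P. Muratore-Ginanneschi, J. Stat. Phys. \textbf{147}, 487 (2012).
\bibitem{kamijima} T. Kamijima, A. Takatsu, K. Funo, and T. Sagawa, Phys. Rev. Res. \textbf{7}, 023159 (2025).
\bibitem{raz} O. Raz, Y. Suba\c{s}\i, and C. Jarzynski, Phys. Rev. X \textbf{6}, 021022 (2016).
\bibitem{busiello} D. M. Busiello, C. Jarzynski, and O. Raz, New J. Phys. \textbf{20}, 093015 (2018).
\bibitem{barato} A. C. Barato and U. Seifert, Phys. Rev. X \textbf{6}, 041053 (2016).
\bibitem{lyonszheng} T. J. Lyons and W. A. Zheng, Ast\'erisque \textbf{157--158}, 249 (1988).
\bibitem{lejay} A. Lejay and T. Lyons, in \textit{Current Trends in Potential Theory} (Theta, Bucharest, 2005).
\bibitem{friz} P. Friz, P. Gassiat, and T. Lyons, Trans. Amer. Math. Soc. \textbf{367}, 7939 (2015).
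\bibitem{kwon} C. Kwon, P. Ao, and D. J. Thouless, Proc. Natl. Acad. Sci. USA \textbf{102}, 13029 (2005).
\bibitem{hargus} C. Hargus, J. M. Epstein, and K. K. Mandadapu, Phys. Rev. Lett. \textbf{127}, 178001 (2021).
\bibitem{murat} F. Murat and L. Tartar, H-convergence, in \textit{Topics in the Mathematical Modelling of Composite Materials} (Birkh\"auser, Boston, 1997).
\bibitem{alberti} G. Alberti, J. Funct. Anal. \textbf{100}, 110 (1991).
\bibitem{haussmann} U. G. Haussmann and E. Pardoux, Ann. Probab. \textbf{14}, 1188 (1986).
\bibitem{stroock} D. W. Stroock and S. R. S. Varadhan, \textit{Multidimensional Diffusion Processes} (Springer, Berlin, 1979).
\bibitem{otsubo} S. Otsubo, S. Ito, A. Dechant, and T. Sagawa, Phys. Rev. E \textbf{101}, 062106 (2020).
\end{thebibliography}

\end{document}
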